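\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\hd}{\widehat{\bf d}}
\newcommand{\EHW}{\mathbb{EHW}}
\newcommand{\EHP}{\mathbb{EHP}}
\newcommand{\EHND}{\mathbb{EHND}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{\large\textbf{Adding a Tensor to an Extended Horizontal\\ Tensor Complementarity Problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider tuples of $n$-dimensional tensors that are strong extended horizontal non-degenerate and whose extended horizontal tensor complementarity problem has exactly one solution for all data. We ask whether a further tensor can be added without losing these two properties. For matrices this is always possible. For tensors we prove that it is possible whenever the tuple has more than $n(n-1)$ members. If the two properties persist under small perturbations of the tuple, then more than $\binom n2$ members suffice. This second threshold is exact: for every even order $m\ge4$ and every length from $2$ to $\binom n2$, there is a nonempty open set of such tuples to which no tensor can be added.
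\end{abstract}

\section{Introduction}

Let $A_0,\dots,A_k$ be real $n\times n$ matrices with $k\ge1$, let $\hd=(d_1,\dots,d_{k-1})$ consist of positive vectors in $\R^n$, and let $q\in\R^n$. The \emph{extended horizontal linear complementarity problem} asks for a solution of $A_0x_0=q+\sum_{j=1}^kA_jx_j$ subject to
\begin{equation}\label{comp}
x_0\wedge x_1=0\quad\text{and}\quad(d_j-x_j)\wedge x_{j+1}=0,\quad 1\le j\le k-1,
\end{equation}
where $\wedge$ denotes the componentwise minimum. Sznajder and Gowda \cite{SG} proved that there is exactly one solution for all $\hd$ and $q$ if and only if the matrices have the column $W$-property. This means that all the matrices obtained by taking, for each $i$, the $i$th column from one of the $A_j$ have determinants of one strict sign. In particular, a uniquely solvable problem can always be made longer, because repeating a matrix creates no new determinant.

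A real tensor $\A=(a_{i_1\dots i_m})$ of order $m\ge2$ and dimension $n$ defines a polynomial map by
\[
(\A z^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}z_{i_2}\cdots z_{i_m}.
\]
In the tensor complementarity problem, strong $P$ tensors give unique solvability \cite{BHW}, and a non-degeneracy condition gives finite solution sets \cite{PS}. The uniqueness result was carried over to strong $P$ pairs of tensors in \cite{YSP}. Sharma and Vetrivel \cite{SV} then introduced the \emph{extended horizontal tensor complementarity problem} ${\rm EHTCP}(\hA,\hd,q)$ for a tuple $\hA=(\A_0,\dots,\A_k)$. It consists of (\ref{comp}) and the equation
\begin{equation}\label{eq}
\A_0x_0^{m-1}=q+\sum_{j=1}^k\A_jx_j^{m-1}.
\end{equation}
They proved that the solution set is finite for strong $\EHND$ tuples and is a single point for strong $\EHP$ tuples (see Definition \ref{old}).

The new parameter in this problem is the length $k+1$ of the tuple. It suggests the following questions.
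\begin{enumerate}
\item[(i)] Which strong $\EHND$ tuples are uniquely solvable for all data? The strong $\EHP$ class does not help when $k\ge2$, because it is then empty (Proposition \ref{empty}).
\item[(ii)] Can such a tuple always be lengthened by one more tensor, as in the matrix case? If not, how long can a tuple be that admits no further tensor?
\end{enumerate}
The first question is preparatory. Its answer is a class that we call strong $\EHW$, which reduces to the strong $P$ pairs for $k=1$ and to the column $W$-property for $m=2$ (Theorem \ref{gus}). The second question is the subject of this paper. Call a strong $\EHW$ tuple \emph{extendable} if some tensor of the same order can be appended so that the result is again strong $\EHW$. Call it \emph{stable} if all sufficiently close tuples are strong $\EHW$. We prove the following.
\begin{enumerate}
\item[(a)] Every strong $\EHW$ tuple of length greater than $n(n-1)$ is extendable.
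\item[(b)] Every stable strong $\EHW$ tuple of length greater than $\binom n2$ is extendable.
\item[(c)] For every even $m\ge4$ and every length from $2$ to $\binom n2$, there is a stable strong $\EHW$ tuple that is not contained in any longer strong $\EHND$ tuple.
\end{enumerate}
Thus, although each member of a tuple imposes conditions on a new one, only short tuples can fail to extend. In cases (a) and (b) we also obtain a normal form: left multiplication by a single matrix turns all the $\A_j$ into strong $P$ tensors.

We know of no earlier treatment of question (ii). The tools have classical sources. Deducing injectivity from coherent orientation goes back to \cite{STW} (see also \cite{MK,SG}), and deducing it from the signs of Jacobian minors goes back to \cite{GN}. The vectors constructed for (a) are centerpoints in the sense of Rado \cite{Rado}.

Section \ref{s2} fixes the notation and collects known results. Section \ref{s3} describes strong $\EHW$ tuples through their Jacobians. Statements (a) and (b) are proved in Subsection \ref{s41}, and (c) in Subsection \ref{s42}. Section \ref{s5} concludes the paper.

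\section{Preliminaries}\label{s2}

We use the following notation.
\begin{enumerate}
\item[(i)] $[n]=\{1,\dots,n\}$, and $e_1,\dots,e_n$ is the standard basis of $\R^n$. For $E\subseteq[n]$, $\R^E$ is the span of $\{e_i:i\in E\}$.
\item[(ii)] $x*y$ is the componentwise product, and $z^+$ is the componentwise positive part of $z$.
\item[(iii)] $\mathbb T(m,n)$ is the space of real tensors of order $m$ and dimension $n$. We put $p=m-1$ and $F_j(z)=\A_jz^{p}$. Every homogeneous polynomial map $\R^n\to\R^n$ of degree $p$ comes from such a tensor.
\item[(iv)] $\mathcal I$ is the identity tensor, so that $(\mathcal Iz^p)_i=z_i^p$. For a matrix $B$, the tensor $B\A$ satisfies $(B\A)z^p=B(\A z^p)$.
\item[(v)] $F'(z)$ is the Jacobian matrix of a map $F$, and $\partial_iF(z)$ is its $i$th column.
\end{enumerate}

For $x_j,\bar x_j\in\R^n$, put $h_j=x_j-\bar x_j$ and consider the equation
\begin{equation}\label{diff}
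F_0(x_0)-F_0(\bar x_0)=\sum_{j=1}^k\big(F_j(x_j)-F_j(\bar x_j)\big).
\end{equation}

\begin{definition}\label{old}\rm \cite[Definition 3.3]{SV}
The tuple $\hA$ is
\begin{enumerate}
\item[(i)] \emph{strong $\EHP$} if (\ref{diff}) and $h_0*h_j\le0$ for all $j\in[k]$ force every $h_j$ to vanish;
\item[(ii)] \emph{strong $\EHND$} if (\ref{diff}) and $h_i*h_j=0$ for $0\le i<j\le k$ force every $h_j$ to vanish.
\end{enumerate}
\end{definition}

In a strong $\EHND$ tuple each $F_j$ is injective, and hence $m$ is even \cite[Lemma 4.10]{SV}.

\begin{theorem}[see \cite{Mat}]
{\rm(Helly)} A family of compact convex sets in an affine space of dimension $n-1$ has a common point if every $n$ or fewer of the sets do. {\rm(Carath\'eodory)} Every point of the convex hull of $U\subseteq\R^n$ is a convex combination of at most $n+1$ points of $U$.
\end{theorem}

\subsection{Degree Theory}

Let $\Phi:\R^N\to\R^N$ be continuous. It is \emph{proper} if $\|\Phi(z)\|\to\infty$ as $\|z\|\to\infty$. We need four facts; see \cite{Lloyd,OR} for the first three and \cite{GS} for the last.
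\begin{enumerate}
\item[(D1)] If $\Phi$ is injective, then it is open. If it is also proper, then it is a homeomorphism onto $\R^N$. There is no continuous injection $\R^N\to\R^n$ with $N>n$.
\item[(D2)] If $\Phi$ is injective, then its local degree is the same at all points and equals $\pm1$. We call it the \emph{orientation} of $\Phi$. It equals the sign of $\det\Phi'(z)$ wherever $\Phi'(z)$ exists and is nonsingular. It is constant in a continuous family of injective maps with connected parameter set. If $\Phi$ is injective and polynomial, then $\det\Phi'\not\equiv0$, by (D1) and Sard's theorem.
\item[(D3)] If $\Phi$ is $C^1$ and proper and $\det\Phi'$ never vanishes, then $\Phi$ is bijective.
\item[(D4)] If $\Phi$ is a limit of continuous injective maps, uniformly on bounded sets, then every bounded fiber $\Phi^{-1}(q)$ is connected.
\end{enumerate}

\section{Strong $\EHW$ Tensors}\label{s3}

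We first explain why a new class is needed.

\begin{proposition}\label{empty}
There is no strong $\EHP$ tuple with $k\ge2$.
\end{proposition}
\begin{proof}
When $x_0=\bar x_0$, the sign conditions in Definition \ref{old}(i) hold automatically. So $(x_1,\dots,x_k)\mapsto\sum_{j=1}^kF_j(x_j)$ would be a continuous injection $\R^{kn}\to\R^n$, contrary to (D1).
\end{proof}

Consequently the uniqueness theorem \cite[Theorem 4.14]{SV} applies only to pairs. We add further sign conditions, of the kind used for matrices in \cite{YP}.

\begin{definition}\rm
The tuple $\hA$ is \emph{strong $\EHW$} if (\ref{diff}), together with $h_0*h_j\le0$ and $h_i*h_j\ge0$ for all $i,j\in[k]$, forces $h_0=\dots=h_k=0$.
\end{definition}

Such a tuple is strong $\EHND$. From now on, therefore, $m$ is even and $p$ is odd.

\subsection{Systems and Their Mixed Jacobians}

A new tensor will be built one column at a time, so we allow maps that depend on only some of the coordinates.

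\begin{definition}\rm
A \emph{system} is a finite family of homogeneous polynomial maps $F_j:\R^{E_j}\to\R^n$ of degree $p$, where $\emptyset\ne E_j\subseteq[n]$ and $E_0=E_1=[n]$. A \emph{weighting} is a family $\Lambda=(\Lambda_j)$ of nonnegative diagonal matrices with $\sum_j\Lambda_j=I$ and $(\Lambda_j)_{ii}=0$ for $i\notin E_j$. A \emph{selection} $c$ assigns to each $i\in[n]$ an index $c(i)$ with $i\in E_{c(i)}$. We identify it with the weighting that has $(\Lambda_{c(i)})_{ii}=1$ for all $i$.
\end{definition}

For ${\bf a}=(a_j)$ and ${\bf x}=(x_j)$ with $a_j,x_j\in\R^{E_j}$, put
\[
G_{{\bf a},\Lambda}(z)=\sum_jF_j(a_j+\Lambda_jz),\qquad
D_c({\bf x})=\det\big[\partial_1F_{c(1)}(x_{c(1)}),\dots,\partial_nF_{c(n)}(x_{c(n)})\big].
\]
Columns taken from the same member are evaluated at the same point, while different members are evaluated at independent points. This is why repeating a tensor does create new determinants. By multilinearity,
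\begin{equation}\label{multi}
\det G_{{\bf a},\Lambda}'(z)=\sum_c\Big(\prod_{i=1}^n(\Lambda_{c(i)})_{ii}\Big)D_c({\bf x}),\quad\text{where }x_j=a_j+\Lambda_jz.
\end{equation}

\begin{definition}\rm
A system is
\begin{enumerate}
\item[(i)] an \emph{ND-system} if $G_{{\bf a},c}$ is injective for all ${\bf a}$ and all selections $c$;
\item[(ii)] a \emph{W-system} if $G_{{\bf a},\Lambda}$ is injective for all ${\bf a}$ and all weightings $\Lambda$;
\item[(iii)] \emph{regular} if the numbers $D_c({\bf x})$, over all $c$ and all ${\bf x}$ with every $x_j\ne0$, are all positive or all negative.
\end{enumerate}
\end{definition}

\begin{remark}\rm
A tuple $\hA$ is a system in which every $E_j=[n]$. Interchange $x_0$ and $\bar x_0$. Then (\ref{diff}) becomes $\sum_{j=0}^k(F_j(x_j)-F_j(\bar x_j))=0$, and the strong $\EHW$ sign conditions become $h_i*h_j\ge0$ for all $i,j$. These conditions hold exactly when $h_j=\Lambda_jz$ for some weighting $\Lambda$, with $z=\sum_jh_j$. Disjoint supports correspond in the same way to selections. Hence $\hA$ is strong $\EHW$ if and only if it is a W-system, and strong $\EHND$ if and only if it is an ND-system.

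Both properties are unchanged by reordering the members or by multiplying all of them on the left by one nonsingular matrix. The latter operation lets us assume that a regular system has positive determinants.
\end{remark}

\begin{lemma}\label{coh}
The following statements hold.
\begin{enumerate}
\item[\rm(i)] In an ND-system, the orientation $o(c)$ of $G_{{\bf a},c}$ does not depend on ${\bf a}$. Moreover, $o(c)D_c\ge0$ and $D_c\not\equiv0$.
\item[\rm(ii)] A system is a W-system if and only if it is an ND-system and $o(c)$ does not depend on $c$. In that case all the maps $G_{{\bf a},\Lambda}$ have the same orientation.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $D_c({\bf a})=\det G'_{{\bf a},c}(0)$, and the pairs $({\bf a},\Lambda)$ form a convex set. So everything except the ``if'' part of (ii) follows from (D2).

Suppose that $o(c)=1$ for all $c$. Call $i$ \emph{shared} if the set $J_i=\{j:(\Lambda_j)_{ii}>0\}$ has at least two elements. We prove that $G_{{\bf a},\Lambda}$ is injective for every ${\bf a}$, by induction on the number of shared coordinates. If there is none, then $\Lambda$ is a selection. Otherwise fix a shared $i$ and put
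\[
H(y,s)=\sum_jF_j(a_j+\Lambda_jy+s_je_i),\qquad y\in\R^{[n]\setminus\{i\}},\quad s=(s_j)_{j\in J_i},
\]
with $s_j=0$ for $j\notin J_i$.

Let $j\in J_i$ and freeze the other entries of $s$. Then $y+s_je_i\mapsto H(y,s)$ has the form $G_{{\bf a}',\Lambda'}$, where $\Lambda'$ has fewer shared coordinates. By induction, both this map and its part $G_{{\bf0},\Lambda'}$ of degree $p$ are injective. The map is therefore proper, and hence bijective by (D1). Its Jacobian determinant $\Delta_j(y,s)$ is a nonzero polynomial by (D2), and is nonnegative by (\ref{multi}).

Fix $l\in J_i$ and write $s_{-l}$ for the remaining entries of $s$. The map $(y,s)\mapsto(H(y,s),s_{-l})$ is a continuous bijection, hence a homeomorphism. So there is a continuous function $f$ with $s_l=f(H(y,s),s_{-l})$ for all $(y,s)$.

For $j\in J_i\setminus\{l\}$, the function $f$ is injective in the variable $s_j$, because $H$ is injective in $(y,s_j)$. Its difference quotient between $s_j<s_j'$ is thus a nowhere vanishing continuous function on a connected set, so it has one sign for all values of all the variables. At a point where $\Delta_j\Delta_l\ne0$, implicit differentiation and Cramer's rule give $\partial f/\partial s_j=-\Delta_j/\Delta_l<0$. Hence $f$ is strictly decreasing in each $s_j$.

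Now let $G_{{\bf a},\Lambda}(z)=G_{{\bf a},\Lambda}(\bar z)$ with $z_i\ge\bar z_i$. This says that $H(y,s)=H(\bar y,\bar s)$, where $y=z-z_ie_i$ and $s_j=(\Lambda_j)_{ii}z_i$, and similarly for $\bar y$ and $\bar s$. If $z_i>\bar z_i$, then $s_j>\bar s_j$ for all $j\in J_i$, which contradicts the monotonicity of $f$. So $s=\bar s$, and then $y=\bar y$.
\end{proof}

\begin{lemma}\label{reg}
Every regular system is a W-system.
\end{lemma}
\begin{proof}
Assume that the determinants are positive. Then $D_c\ge0$ everywhere, and $D_c({\bf x})>0$ as soon as $x_{c(i)}\ne0$ for all $i$. Fix $G=G_{{\bf a},\Lambda}$. For $z\in\R^n$, put $x_j=a_j+\Lambda_jz$ and
\[
Z(z)=\{j:x_j=0\},\qquad R(z)=\{i:(\Lambda_j)_{ii}=0\text{ for all }j\in Z(z)\}.
\]
The columns $\partial_iG(z)$ with $i\in R(z)$ are linearly independent. Indeed, replacing the vanishing $x_j$ by nonzero vectors does not change these columns of $\sum_jF_j'(x_j)\Lambda_j$, and by multilinearity it makes the determinant positive.

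If ${\bf a}={\bf0}$, then $R(z)$ contains the support of $z$. Euler's identity $pG(z)=\sum_iz_i\partial_iG(z)$ then gives $G(z)\ne0$ for $z\ne0$. Hence $G_{{\bf a},\Lambda}$ is proper for every ${\bf a}$ and $\Lambda$.

Partition $\R^n$ into finitely many parts according to the value of $Z(z)$. On each part the set $R=R(z)$ and the coordinates $z_i$ with $i\notin R$ are constant. So the part lies in a translate of $\R^R$, and the restriction of $G$ to that translate is an immersion at each point of the part. Each fiber of $G$ therefore meets each part in a discrete set, and so is countable.

Finally, $({\bf a},\Lambda)$ is a limit of pairs $({\bf a}',\Lambda')$ in which $\Lambda_0'$ and $\Lambda_1'$ are nonsingular and $(\Lambda_0')^{-1}a_0'\ne(\Lambda_1')^{-1}a_1'$. For such a pair, $x_0$ and $x_1$ never vanish together. One of the constant selections $c\equiv0$ and $c\equiv1$ then contributes a positive term to (\ref{multi}), so $G_{{\bf a}',\Lambda'}$ is bijective by (D3). By (D4), the fibers of $G$ are connected. Being countable, they have at most one point.
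\end{proof}

\subsection{Unique Solvability and Stability}

We can now answer question (i).

\begin{theorem}\label{gus}
A tuple $\hA$ is strong $\EHW$ if and only if it is strong $\EHND$ and ${\rm EHTCP}(\hA,\hd,q)$ has exactly one solution for every positive $\hd$ and every $q$.
\end{theorem}
\begin{proof}
Put $\xi_0(z)=z\wedge0$, $\xi_k(z)=(z-d_1-\dots-d_{k-1})^+$, and
\[
\xi_j(z)=(z-d_1-\dots-d_{j-1})^+\wedge d_j,\qquad j\in[k-1].
\]
Then $\sum_j\xi_j(z)=z$, and $z\mapsto(-\xi_0(z),\xi_1(z),\dots,\xi_k(z))$ is a bijection from $\R^n$ onto the set defined by (\ref{comp}). As $p$ is odd, (\ref{eq}) becomes
\[
\Psi(z):=\sum_{j=0}^kF_j(\xi_j(z))=-q.
\]

Let $\hA$ be strong $\EHW$. The $i$th coordinate of each $\xi_j(z)$ is a nondecreasing function of $z_i$. Hence, given $z$ and $\bar z$, we have $\xi_j(z)-\xi_j(\bar z)=\Lambda_j(z-\bar z)$ for some weighting $\Lambda$, and so $\Psi$ is injective. Also,
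\[
\Psi(z)=F_0(z\wedge0)+F_k(z^+)+O(1+\|z\|^{p-1}),
\]
and $F_0(z\wedge0)+F_k(z^+)\ne0$ for $z\ne0$. So $\Psi$ is proper, and it is bijective by (D1).

Conversely, the breakpoints of the $\xi_j$ cut $\R^n$ into boxes with nonempty interior, one for each selection $c$. On the box of $c$, $\Psi$ agrees with a map $G_{{\bf a},c}$. If $\hA$ is strong $\EHND$ and $\Psi$ is injective, then every $o(c)$ equals the orientation of $\Psi$, and Lemma \ref{coh}(ii) applies.
\end{proof}

\begin{proposition}\label{stable}
A tuple is a stable strong $\EHW$ tuple if and only if it is regular.
\end{proposition}
\begin{proof}
By homogeneity, regularity needs to be tested only on unit vectors $x_j$. It is therefore an open condition, and Lemma \ref{reg} gives the ``if'' part.

Conversely, let $\hA$ be stable. By Lemma \ref{coh} we may assume that all $D_c\ge0$. Suppose that $D_c({\bf x})=0$ with every $x_j\ne0$, and choose ${\bf x}'$ with $D_c({\bf x}')>0$. Let $N$ be the singular matrix in the definition of $D_c({\bf x})$. There are arbitrarily small matrices $M$ with $\det(N+M)<0$. Choose linear functionals $\ell_j$ with $\ell_j(x_j)=1$, and add to $F_j$ the map
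\[
z\mapsto\ell_j(z)^{p-1}Mz-\tfrac{p-1}{p}\,\ell_j(z)^pMx_j,
\]
whose Jacobian at $x_j$ is $M$. For small $M$, the perturbed $D_c$ is negative at ${\bf x}$ and positive at ${\bf x}'$. By Lemma \ref{coh}(i), this contradicts stability.
\end{proof}

\section{Extension of Strong $\EHW$ Tuples}\label{s4}

In this section we show that long tuples are extendable, and then construct tuples that are not.

\subsection{Existence Results}\label{s41}

\begin{theorem}\label{ext}
Let $\hA=(\A_0,\dots,\A_k)$ be a strong $\EHW$ tuple in $\mathbb T(m,n)$. Assume that either
\begin{enumerate}
\item[\rm(i)] $k+1>n(n-1)$, or
\item[\rm(ii)] $\hA$ is stable and $k+1>\binom n2$.
\end{enumerate}
Then there is a nonsingular matrix $B$ such that $(\A_0,\dots,\A_k,B\mathcal I,\dots,B\mathcal I)$ is strong $\EHW$ for any number of copies of $B\mathcal I$.
\end{theorem}
\begin{proof}
We choose the columns $b_1,\dots,b_n$ of $B$ in turn. Let $\mathcal F_i$ be the system formed by $F_0,\dots,F_k$ and the maps $z\mapsto z_l^pb_l$ on $\R^{\{l\}}$ for $l\le i$. It suffices to make $\mathcal F_n$ a W-system. Indeed, $(B\mathcal I)z^p=\sum_lz_l^pb_l$, so each map $G_{{\bf a},c}$ of the lengthened tuple differs by a constant from such a map of $\mathcal F_n$. Lemma \ref{coh}(ii) then shows that the lengthened tuple is strong $\EHW$. The map $z\mapsto(B\mathcal I)z^p$ is then injective, so $B$ is nonsingular.

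\medskip
\emph{Case} (i). Suppose that $\mathcal F_{i-1}$ is a W-system, and put $u_j=F_j(e_i)$ for $0\le j\le k$. If the numbers $\lambda_j\ge0$ are not all zero, then $\sum_j\lambda_j^pu_j=\sum_jF_j(\lambda_je_i)\ne0$. So some linear functional $\phi$ is positive on every $u_j$. For $T\subseteq\{0,\dots,k\}$ with $|T|\le n-1$, let
\[
K_T=\conv\{u_j/\phi(u_j):j\notin T\}.
\]
Any $n$ of the sets $T$ together omit some index $j$, so any $n$ of the sets $K_T$ have a common point. By Helly's theorem in the hyperplane $\phi=1$, there is a point $b_i$ that lies in every $K_T$.

Let $c$ be a selection of $\mathcal F_i$ that uses the new member, and let $T$ be the set of indices in $\{0,\dots,k\}$ used by $c$. Then $|T|\le n-1$, so $b_i=\sum_{j\notin T}\lambda_j^pu_j$ with $\lambda_j\ge0$ and $\lambda:=\sum_{j\notin T}\lambda_j>0$. Thus
\[
t^pb_i=\sum_{j\notin T}F_j(\lambda_jte_i)\quad\text{for all }t\in\R.
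\]
Up to an additive constant and the rescaling $z_i\mapsto\lambda z_i$, the map $G_{{\bf a},c}$ is therefore a map $G_{{\bf a}',\Lambda}$ of $\mathcal F_{i-1}$, in which coordinate $i$ has the weights $\lambda_j/\lambda$. So it is injective and has the common orientation of $\mathcal F_{i-1}$. The same holds for selections that avoid the new member. By Lemma \ref{coh}(ii), $\mathcal F_i$ is a W-system.

\medskip
\emph{Case} (ii). By case (i) we may assume $n\ge2$. The system $\mathcal F_0$ is regular by Proposition \ref{stable}, say with positive determinants. By Lemma \ref{reg}, it suffices to keep each $\mathcal F_i$ regular. Suppose that $\mathcal F_{i-1}$ is regular, and consider the compact set
\[
U=\{\partial_iF_j(x):0\le j\le k,\ \|x\|=1\}.
\]

We claim that $0\notin\conv U$. Otherwise $0$ is a convex combination of at most $n+1$ vectors $\partial_iF_j(x)$. Since $2(k+1)\ge n(n-1)+2>n+1$, some index $j$ occurs at most once among them. Let $x$ be the point at which it occurs, or any unit vector if it does not occur. Replace the $i$th column of $F_j'(x)$ by a variable vector and take the determinant. By regularity, this linear functional is positive on all the vectors of the combination, a contradiction. So some linear functional $\phi$ is positive on $U$. Put $K=\conv\{u/\phi(u):u\in U\}$.

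A \emph{frame} assigns a member of $\mathcal F_{i-1}$ to each column $l\ne i$, as in a selection, and gives each member so used one unit vector in its domain. A frame defines a linear functional $\nu$, where $\nu(b)$ is the determinant with $b$ in column $i$ and the corresponding partial derivatives in the other columns. By regularity and compactness, there is $\eta>0$ such that
\begin{equation}\label{eta}
\nu\big(u/\phi(u)\big)\ge\eta\quad\text{for }u=\partial_iF_j(x)\in U
\end{equation}
whenever the frame either does not use $F_j$ or uses it at the same point $x$.

Take any $n$ frames. Each uses at most $n-1$ of the maps $F_0,\dots,F_k$, and $n(n-1)<2(k+1)$. So some $F_j$ is used by at most one of these frames. Let $x$ be the point that this frame gives to $F_j$, or any unit vector if there is no such frame. Then (\ref{eta}) holds for all $n$ frames with the same $u=\partial_iF_j(x)$.

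Helly's theorem, applied to the sets $\{b\in K:\nu(b)\ge\eta\}$, now gives a vector $b_i$ with $\nu(b_i)\ge\eta$ for every frame. The derivative of the new member at a nonzero point is a positive multiple of $b_i$. Hence $\mathcal F_i$ is regular.
\end{proof}

\begin{corollary}
Under either hypothesis of Theorem \ref{ext}, there is a nonsingular matrix $B$ such that every $B^{-1}\A_j$ is a strong $P$ tensor. That is,
\[
(x-\bar x)*\big(B^{-1}F_j(x)-B^{-1}F_j(\bar x)\big)\le0\implies x=\bar x\qquad(x,\bar x\in\R^n).
\]
\end{corollary}
\begin{proof}
The pair $(B\mathcal I,\A_j)$ is strong $\EHW$, and hence so is $(\mathcal I,B^{-1}\A_j)$. Apply the definition with $x_1=x$ and $\bar x_1=\bar x$, taking for $x_0$ and $\bar x_0$ the componentwise $p$th roots of $B^{-1}F_j(x)$ and $B^{-1}F_j(\bar x)$.
\end{proof}

\subsection{Non-existence Results}\label{s42}

The proof of case (ii) indicates what a non-extendable stable tuple of length $\binom n2$ must look like. There must be $n$ frames such that each tensor occurs in exactly two of them, at different points. We therefore index the frames by the vertices of a graph and the tensors by its edges. We first build sets of matrices with this structure, and then find tensors whose Jacobians stay close to these sets.

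\medskip
\emph{The graph.} Let $2\le k+1\le\binom n2$, and define $r$ by $\binom r2<k+1\le\binom{r+1}2$. Then $2\le r\le n-1$ and $k+1\ge r$. Choose a connected simple graph with vertices $0,\dots,r$ and with $k+1$ edges, labelled $0,\dots,k$. For each vertex $v$, partition $[r]$ into nonempty sets $S(v,j)$, one for each edge $j$ at $v$.

When $r=2$, we make these choices so that vertex $1$ is adjacent to both $0$ and $2$, and so that the edge $j$ joining $0$ and $1$ has $2\in S(0,j)$ and $S(1,j)=\{1\}$.

For every $r$, each edge $j$ has an end of degree at least two. Call such an end $w_j$, and call the other end $v_j$. Then $S(w_j,j)\ne[r]$.

\medskip
\emph{The vectors.} Define $\sigma_0,\dots,\sigma_r\in\R^{[r]}\subseteq\R^n$ by
\[
\begin{array}{ll}
\sigma_0=-{\bf1},\quad\sigma_v={\bf1}-2e_v\ \ (v\in[r])&\text{if }r\ge3,\\[2pt]
\sigma_0=e_1+e_2,\quad\sigma_1=-2e_1-e_2,\quad\sigma_2=e_1-e_2&\text{if }r=2,
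\end{array}
\]
where ${\bf1}=e_1+\dots+e_r$. Write $\sigma_v(t)$ for the $t$th entry of $\sigma_v$. These vectors span $\R^{[r]}$ and satisfy
\begin{equation}\label{circuit}
\sum_{v=0}^r\alpha_v\sigma_v=0\quad\text{with all }\alpha_v>0,
\end{equation}
where $\alpha=(r-2,1,\dots,1)$ for $r\ge3$ and $\alpha=(3,2,1)$ for $r=2$. Hence any $r$ of them are linearly independent. For each vertex $w$, let $u_w\in\R^{[r]}$ be the vector with $\sigma_v^Tu_w=1$ for all $v\ne w$. Put
\[
y_v=e_n+\sum_{t=1}^r\frac{e_t}{r\,\sigma_v(t)},\qquad\text{so that }\sigma_v^Ty_v=1.
\]
For $\tau\in\R$ and a vector $b\in\R^n$ with last entry $b_n$, we have
\begin{equation}\label{res}
\det\big[e_1-\tau\sigma_v(1)y_v,\ \dots,\ e_{n-1}-\tau\sigma_v(n-1)y_v,\ b\big]=(1-\tau)b_n+\tau\sigma_v^Tb.
\end{equation}
To see this, let a prime denote deletion of the last entry. The leading block $Q=I-\tau y_v'\sigma_v'^T$ has $\det Q=1-\tau$ and $\adj Q=(1-\tau)I+\tau y_v'\sigma_v'^T$, and the determinant in (\ref{res}) equals $b_n\det Q+\tau\sigma_v'^T(\adj Q)b'$.

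\medskip
\emph{The matrices.} For an edge $j$, let $\mathcal M_j(\gamma,\tau)$ be the compact set of matrices whose columns are
\[
e_t-\tau\sum_v\rho_{vt}\,\sigma_v(t)\,y_v\quad(t<n)\qquad\text{and}\qquad e_n+\gamma\big(\theta u_{w_j}+(1-\theta)u_{v_j}\big).
\]
Here the parameters satisfy
\begin{equation}\label{par}
0\le\theta\le1,\qquad0\le\rho_{v_jt}\le\theta,\qquad0\le\rho_{w_jt}\le1-\theta,
\end{equation}
and $\rho_{vt}=0$ unless $v$ is an end of $j$ and $t\in S(v,j)$. A \emph{representative} is obtained by choosing one matrix $M_j\in\mathcal M_j(\gamma,\tau)$ for each edge and then taking, for each $t$, the $t$th column from one of the $M_j$.

\begin{lemma}\label{model}
There are $\gamma>0$ and $\tau>1$ for which every representative has positive determinant.
\end{lemma}
\begin{proof}
First let $\tau=1$. In a representative, let $\rho_{vt}$ denote the parameters of the column used in position $t$, so that $\sum_v\rho_{vt}\le1$. The determinant has the form $f+\gamma g$, where $f$ and $g$ are continuous in the parameters and do not depend on $\gamma$. Here $f=\det(I-P)$ for the $r\times r$ matrix with entries
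\[
P_{it}=\frac1r\sum_v\rho_{vt}\frac{\sigma_v(t)}{\sigma_v(i)}.
\]
We claim that $f\ge0$, and that $f=0$ only if some vertex $v$ has $\rho_{vt}=1$ for all $t\in[r]$.

\emph{Case 1: $r\ge3$.} Here $|P_{it}|\le1/r$. So the spectral radius of $P$ is at most $1$, and $f\ge0$. If $f=0$, take $\zeta=P\zeta$ with $\|\zeta\|_\infty=1$. A row $i$ with $|\zeta_i|=1$ gives $1\le\frac1r\sum_t|\zeta_t|$, so all entries of $\zeta$ are $\pm1$. Every row then gives $P_{it}=\zeta_i\zeta_t/r$.

Thus the $t$th column of $rP$ is the extreme point $\zeta_t\zeta$ of the cube $[-1,1]^r$. It also equals $\sum_v\rho_{vt}\sigma_v(t)\sigma_v$. Hence $\sum_v\rho_{vt}=1$, and $\sigma_v=\pm\zeta$ whenever $\rho_{vt}>0$. No two of the $\sigma_v$ are proportional, so the claim follows.

\emph{Case 2: $r=2$.} The diagonal entries of $P$ are at most $1/2$. So $4f\ge1-XY$, where
\[
X=\rho_{01}+2\rho_{11}-\rho_{21},\qquad Y=\rho_{02}+\tfrac12\rho_{12}-\rho_{22}.
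\]
If $XY\le0$, then $f>0$. Three possibilities remain.
\begin{enumerate}
\item[(a)] $X,Y<0$. Then $XY\le1$, with equality only if $\rho_{21}=\rho_{22}=1$.
\item[(b)] $X,Y>0$ and $\rho_{02}=0$. Then $X\le2$ and $Y\le1/2$. So $XY\le1$, with equality only if $\rho_{11}=\rho_{12}=1$.
\item[(c)] $X,Y>0$ and $\rho_{02}>0$. Then the second column comes from the edge joining $0$ and $1$, and $Y=\rho_{02}$. Either $\rho_{11}=0$ or the first column comes from the same edge, so (\ref{par}) gives $\rho_{11}\le1-Y$. Hence $XY\le(1+\rho_{11})Y\le(2-Y)Y\le1$, with equality only if $\rho_{01}=\rho_{02}=1$.
\end{enumerate}
This proves the claim.

Suppose that $f=0$, and let $v$ be as in the claim. Let the last column be $e_n+\gamma u$, taken from $M_j$. If $v$ is not an end of $j$, then $\sigma_v^Tu=1$ by the definition of the vectors $u_w$. If $v$ is an end of $j$, pick $t\in S(v,j)$. Only the edge $j$ can supply a nonzero $\rho_{vt}$, so $M_j$ has $\rho_{vt}=1$. By (\ref{par}), $u=u_w$, where $w$ is the other end of $j$, and again $\sigma_v^Tu=1$. In both cases (\ref{res}) gives $g=1$.

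So $g>0$ on an open neighbourhood of the zero set of $f$ in the compact space of parameters and column choices. Outside this neighbourhood $f$ has a positive lower bound. Hence $f+\gamma g>0$ everywhere for some small $\gamma>0$. Fix such a $\gamma$. By compactness, the determinants remain positive when $\tau$ is slightly greater than $1$.
\end{proof}

The next lemma passes from matrices to tensors. It is here that $m\ge4$ is needed.

\begin{lemma}\label{real}
Let $p\ge3$ be odd, and let $V^1,\dots,V^n$ be $n\times n$ matrices, with $V^l_i$ the $i$th column of $V^l$. For $0<\varepsilon<1$, put $\omega_n=1$ and $\omega_l=\varepsilon$ for $l<n$, and define
\[
F(z)=\frac1p\sum_iz_i^pV^i_i+\sum_{i\ne l}\omega_i\omega_l\,z_iz_l^{p-1}V^l_i.
\]
Then the following statements hold.
\begin{enumerate}
\item[\rm(i)] $\partial_iF(e_l)$ is a positive multiple of $V^l_i$ for all $i$ and $l$.
\item[\rm(ii)] For each $z\ne0$, there are a probability vector $\pi$ and numbers $\lambda_1,\dots,\lambda_n\in[0,1]$ with $\lambda_n=1$ such that, for each $i$, a positive multiple of $\partial_iF(z)$ lies within $C\sqrt\varepsilon$ of
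\begin{equation}\label{mix}
\lambda_i\sum_l\pi_lV^l_i+(1-\lambda_i)V^i_i.
\end{equation}
Here $C=np\max_{i,l}\|V^l_i\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Differentiation gives
\begin{equation}\label{der}
\partial_iF(z)=z_i^{p-1}V^i_i+\sum_{l\ne i}\omega_i\omega_lz_l^{p-1}V^l_i+(p-1)\sum_{l\ne i}\omega_i\omega_lz_lz_i^{p-2}V^i_l,
\end{equation}
which implies (i). For (ii), put $N=\sum_l\omega_lz_l^{p-1}>0$ and
\[
N_i=z_i^{p-1}+\sum_{l\ne i}\omega_i\omega_lz_l^{p-1}=\omega_iN+(1-\omega_i^2)z_i^{p-1}.
\]
Let $\pi_l=\omega_lz_l^{p-1}/N$ and $\lambda_i=\omega_iN/N_i$. The first two terms of (\ref{der}), divided by $N_i$, add up to (\ref{mix}). For $l\ne i$, the number $\kappa=\omega_i\omega_l$ is at most $\varepsilon$. Since $z_i^{p-1}\le N_i$ and $\kappa z_l^{p-1}\le N_i$, we get
\[
\kappa|z_l||z_i|^{p-2}\le\kappa^{1-1/(p-1)}N_i\le\sqrt\varepsilon\,N_i.
\]
This bounds the last term of (\ref{der}).
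\end{proof}

\begin{theorem}\label{non}
Let $m\ge4$ be even and $2\le k+1\le\binom n2$. There is a nonempty open set of strong $\EHW$ tuples $(\A_0,\dots,\A_k)$ in $\mathbb T(m,n)$ for which no $\A_{k+1}\in\mathbb T(m,n)$ makes $(\A_0,\dots,\A_{k+1})$ strong $\EHND$. In particular, these tuples are stable and not extendable.
\end{theorem}
\begin{proof}
Fix $\gamma$ and $\tau$ as in Lemma \ref{model}. For each edge $j$, we single out three matrices in $\mathcal M_j(\gamma,\tau)$:
\begin{enumerate}
\item[(a)] $M_j(v_j)$ has $\theta=1$ and $\rho_{v_jt}=1$ for all $t\in S(v_j,j)$;
\item[(b)] $M_j(w_j)$ has $\theta=0$ and $\rho_{w_jt}=1$ for all $t\in S(w_j,j)$;
\item[(c)] $M_j^\circ$ has $\theta=0$ and all $\rho_{vt}=0$.
\end{enumerate}
Pick $l_j\in[r]\setminus S(w_j,j)$. Define $F_j$, and hence $\A_j$, by Lemma \ref{real} with $V^n=M_j(v_j)$, $V^{l_j}=M_j(w_j)$, and $V^l=M_j^\circ$ for all other $l$. Since $n\ge3$, all three matrices occur. By the choice of $l_j$, we have $V^t_t=e_t$ for every $t<n$.

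\medskip
\emph{Step 1: the tuple is regular for small $\varepsilon$.} The matrix with columns (\ref{mix}) belongs to $\mathcal M_j(\gamma,\tau)$. Its parameters are $\theta=\pi_n$, $\rho_{v_jt}=\lambda_t\pi_n$ for $t\in S(v_j,j)$, and $\rho_{w_jt}=\lambda_t\pi_{l_j}$ for $t\in S(w_j,j)$. So, when every $x_j\ne0$, the number $D_c({\bf x})$ is a positive multiple of the determinant of a matrix whose columns lie within $C\sqrt\varepsilon$ of those of a representative. The representatives form a compact set that does not depend on $\varepsilon$. By Lemma \ref{model}, the tuple is regular once $\varepsilon$ is small. Fix such an $\varepsilon$.

\medskip
\emph{Step 2: for every nonzero $b\in\R^n$, there is $c:[n-1]\to\{0,\dots,k\}$ such that}
\begin{equation}\label{block}
{\bf x}\mapsto\det\big[\partial_1F_{c(1)}(x_{c(1)}),\dots,\partial_{n-1}F_{c(n-1)}(x_{c(n-1)}),\,b\big]
\end{equation}
\emph{takes both positive and negative values.}

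Suppose first that $b_n=0$, and pick $t<n$ with $b_t\ne0$. Put $c(t)=0$ and $c(i)=1$ for all other $i$. Let $x_1$ be a basis vector corresponding to $M_1^\circ$, and let $x_0=e_t+se_n$. By Lemma \ref{real}(i), the determinant is a positive multiple of $-b_t(\partial_tF_0(x_0))_n$. By (\ref{der}),
\[
(\partial_tF_0(x_0))_n=(p-1)\varepsilon s+O(s^2),
\]
which changes sign at $s=0$.

Now suppose that $b_n\ne0$. By (\ref{circuit}), some vertex $v$ has $b_n\sigma_v^Tb\le0$. For each edge $j$ at $v$, put $c(t)=j$ for $t\in S(v,j)$. For $r<t<n$, let $c(t)$ be any edge at $v$. If each of these $F_j$ is evaluated at a basis vector corresponding to $M_j^\circ$, then (\ref{block}) is a positive multiple of $b_n$. If each is evaluated at the basis vector corresponding to $M_j(v)$, then by (\ref{res}) it is a positive multiple of $(1-\tau)b_n+\tau\sigma_v^Tb$. Since $\tau>1$, these two values have opposite signs.

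\medskip
\emph{Step 3: conclusion.} For a given unit vector $b$, Step 2 is witnessed by two strict inequalities. They persist when $b$ and the tuple are perturbed slightly. By compactness of the unit sphere, the conclusions of Steps 1 and 2 hold for all tuples in an open neighbourhood of the one constructed. These tuples are stable strong $\EHW$ tuples by Proposition \ref{stable}.

Suppose that appending $\A_{k+1}$ to one of them gives a strong $\EHND$ tuple. Then $F_{k+1}$ is injective, so $b=\partial_nF_{k+1}(x)$ is nonzero for some $x$. Take the map $c$ given by Step 2 and put $c(n)=k+1$. Then $D_c$ takes both signs, which contradicts Lemma \ref{coh}(i).
\end{proof}

Theorems \ref{ext} and \ref{non} together settle question (ii) for stable tuples.

\begin{corollary}
Let $m\ge4$ be even and $n,k\ge1$. Every stable strong $\EHW$ tuple of length $k+1$ in $\mathbb T(m,n)$ is extendable if and only if $k+1>\binom n2$.
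\end{corollary}

\begin{example}\rm
Take $m=4$. In dimension two, every stable strong $P$ pair is extendable. In dimension three, the path with two edges gives a stable strong $P$ pair that lies in no strong $\EHND$ triple. The triangle gives a stable strong $\EHW$ triple that is not extendable. Every stable strong $\EHW$ tuple of four or more tensors in dimension three can be lengthened indefinitely.
\end{example}

\section{Conclusions}\label{s5}

We identified the strong $\EHND$ tuples whose EHTCP is uniquely solvable for all data, and studied when a tensor can be added within this class. For every even order $m\ge4$ and every $n\ge3$, the longest non-extendable stable tuple has exactly $\binom n2$ members, and every shorter length from two upward also occurs. Without stability, the greatest length of a non-extendable tuple lies between $\binom n2$ and $n(n-1)$; we have not determined its exact value. All these results concern strong $\EHND$ tuples. The corresponding question for uniquely solvable problems outside that class, including those of odd order, is not addressed here.

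\end{document}
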